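# Symmetry Presolving by Merging Binary Variables: Near-Optimal Reductions for Matrix and Johnson Symmetries and Limits of Structure Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SST-presolving of Jäger and Pfetsch makes the symmetry group of a binary program trivial while keeping the type of packing, covering and stable set problems. We ask how much of the symmetric search space a structure-preserving presolver can remove if it has to keep a vector from every orbit.

If the symmetries permute the $n$ columns of a binary $k\times n$ matrix and $n\le 2^k$, then SST-cuts leave on average at least $n!/4^n$ vectors per orbit. We give stable set instances on which this bound persists for any number of rounds and any choice of leaders. In contrast, we show that merging variables according to a fixed pattern leaves on average at most $32^n$ vectors per orbit and adds no constraint. For all $k$ and $n$, merging reduces the number of variables to within a constant factor of the logarithm of the number of orbits, which is best possible. We obtain similar improvements for Johnson and row-column symmetries.

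We then prove a limit for all rules that consist of clauses of bounded width. They shrink the search space by at most the order of the largest point stabilizer, times a factor polylogarithmic in this order. For products of regular cyclic groups, SST-cuts are therefore optimal among two-literal rules, up to a constant factor in the exponent.

**Keywords:** symmetry handling, presolving, Schreier-Sims table, stable set problem, orbitopes

## 1 Introduction

Static symmetry handling modifies an integer program before the search starts. Lexicographic constraints can keep exactly one solution per orbit, and for column symmetries they can be handled efficiently through orbitopes [5, 13]. However, they change the type of the problem, so a specialized solver may no longer accept the instance. Jäger and Pfetsch [12], continuing [11], avoid this difficulty. Their SST-presolving translates the Schreier-Sims table (SST) cuts of [14, 17] into constraints of the original type. They prove that repeating it ends with a trivial symmetry group.

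A trivial group does not tell us how many symmetric copies of a solution survive. We measure this by the *gain* of a rule, the binary logarithm of the factor by which it shrinks the set of binary vectors. For a group $\Gamma$, the gain is at most $\log|\Gamma|$. Our question is how close a structure-preserving rule can get to this bound.

In Section 3, we show that for column symmetries one can get very close by merging alone, that is, by identifying variables. Merging whole orbits is valid for linear programs, but not for integer programs [6]. Our pattern instead uses the pigeonhole principle: among many binary columns, some agree on many rows, and the symmetry moves these columns to prescribed positions. A hierarchical version of this argument loses only a constant number of bits per column.

In Section 4, we observe that merging preserves the problem classes of [12], and we treat further groups. These include groups acting on the Johnson and binary code graphs used in the experiments of [12]. Table 1 lists the results.

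**Table 1:** Gain of one round of SST-cuts, for any leaders, and of merging.

| Group $\Gamma$ | SST-cuts | Merging | $\log\lvert\Gamma\rvert$ |
|---|---|---|---|
| $\mathcal S_n$ on the columns of a $k\times n$ matrix, $n\le 2^{k+1}$ | $\le n-1$ | $\ge\log n!-5n$ | $\log n!$ |
| $\mathcal S_n$ on $r$-subsets, $r\ge2$ fixed | $<3n/2$ | $\log n!-O(n)$ | $\log n!$ |
| $\mathcal S_n\times\mathcal S_n$ on an $n\times n$ matrix | $\le 2n-2$ | $2\log n!-O(n)$ | $2\log n!$ |
| isometries of $\{0,1\}^n$ | $<3n/2+1$ | $\log n!-O(n)$ | $\log n!+n$ |
| affine group of $\mathbb F_3^n$ | $\le n+1$ | $\Omega(n^2)$ | $O(n^2)$ |

Section 5 contains two lower bounds on the number of surviving solutions. The first shows that iterating SST-presolving does not close the gap in the first row of the table. The second applies to every rule of bounded clause width. It shows that for some groups, the gain of SST-cuts cannot be improved by more than a constant factor by any rule with two-literal clauses. This covers deleting nodes, adding edges and merging nodes in a stable set instance.

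For $k=1$, our result amounts to the classical binary encoding of identical knapsack items [15]. Naor [16] encoded unlabeled graphs with $\binom n2-n\log n+O(n)$ bits. We reach his bound with an encoding in which every adjacency bit is a copy of one fixed bit of the code, and this is what makes it usable for presolving. Anders, Codel and Heule [4] fix variables in symmetric matrices by exploiting additional clauses of the instance, whereas our pattern needs only the group. Partial symmetry breaking for graphs by added constraints is studied in [8]. For row-column and Johnson groups, complete symmetry breaking in polynomial time would put graph isomorphism in coNP [3].

## 2 Preliminaries

We consider binary programs

$$\max\{c^\top x: Ax\le b,\ x\in\{0,1\}^U\}\tag{BP}$$

together with a group $\Gamma$ of formulation symmetries, acting by $\gamma(x)_i=x_{\gamma^{-1}(i)}$. Let $N$ be the number of orbits of $\Gamma$ on $\{0,1\}^U$. We write $[n]=\{1,\dots,n\}$, and logarithms have base 2.

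**Definition 2.1.** A set $F\subseteq\{0,1\}^U$ is *valid* for $\Gamma$ if it meets every orbit. Its *gain* is $|U|-\log|F|$.

Restricting (BP) to a valid set preserves the optimal value. A rule that knows only $\Gamma$ has to be valid, since any orbit can be the set of optimal solutions. Every valid set satisfies

$$|F|\ge N\ge 2^{|U|}/|\Gamma|,\tag{1}$$

so its gain is at most $\log|\Gamma|$. We call $|F|/N$ the average number of vectors per orbit.

### 2.1 SST-Cuts and SST-Presolving

The SST algorithm chooses a *leader* $\ell$ moved by the current group and adds the cuts $x_\ell\ge x_f$ for all other members $f$ of its orbit, the *followers*. It then continues with the stabilizer of $\ell$ until the group is trivial. The cuts define a valid set [14, 17].

**Lemma 2.2.** *SST-cuts with leader sequence $L$ have gain at most $|L|$.*

*Proof.* Every vector with $x_\ell=1$ for all $\ell\in L$ satisfies the cuts. □

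For a stable set problem with positive weights, a round of SST-presolving acts on the graph as follows [12, Lemma 4.1]. It merges nodes with equal neighborhoods, and then computes the weight-preserving automorphisms and the leaders. It deletes followers that are adjacent to one of their leaders. Finally, it joins the neighbors of each leader to its followers until no further edge can be added.

## 3 Presolving by Merging

**Definition 3.1.** A *merging pattern* is a partition $\Pi$ of $U$. It is *valid* if the set of vectors that are constant on each class of $\Pi$ is valid.

Applying $\Pi$ replaces each class by one variable and sums the corresponding columns of $A$ and entries of $c$. This leaves $|\Pi|$ variables, so the gain is $|U|-|\Pi|$. The action is that of the merge operation in [12]. There it is justified by mutual dominance, which our merged variables need not satisfy.

We say that $\Gamma$ has a *$k\times n$ column symmetry* if there are distinct variables $x_{rj}$, $r\in[k]$, $j\in[n]$, such that every permutation of the $n$ columns is induced by an element of $\Gamma$. These elements may act arbitrarily on other variables. The symmetry is *pure* if there are no other variables and $\Gamma$ consists of the column permutations. In the pure case,

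$$N=\binom{2^k+n-1}{n}.$$

### 3.1 Blocks

**Definition 3.2.** Let $0\le 2t\le k$. A *$t$-block* is a sequence of $2^t$ vectors in $\{0,1\}^k$ with the following property for every $h\in[t]$. If the sequence is cut into consecutive groups of $2^h$ vectors, then the members of each group agree in their first $2(t-h+1)$ coordinates.

For example, the first four rows of a 2-block have the form

$$\begin{pmatrix}y_1&y_1&y_1&y_1\\ y_2&y_2&y_2&y_2\\ y_3&y_3&y_4&y_4\\ y_5&y_5&y_6&y_6\end{pmatrix}.$$

In general, the definition says that for $i\in[t]$, rows $2i-1$ and $2i$ are constant on each of $2^{i-1}$ consecutive groups. Thus, requiring $2^t$ given columns to form a $t$-block is a merging pattern. It leaves $2^{t+1}-2$ variables in the first $2t$ rows, and so it eliminates

$$2t\cdot 2^t-2^{t+1}+2>(2t-2)\,2^t\tag{2}$$

variables.

**Lemma 3.3.** *Let $0\le2t\le k$. From any $m\ge 2\cdot4^t$ vectors in $\{0,1\}^k$, not necessarily distinct, one can select and order $2^t$ that form a $t$-block.*

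*Proof.* Regard each vector as a group of level 0. For $h=1,\dots,t$, repeatedly concatenate two groups of level $h-1$ that agree in the first $2(t-h+1)$ coordinates, obtaining a group of level $h$. This is well defined, because the members of a group of level $h-1$ already agree in these coordinates.

When no such pair is left, at most $4^{t-h+1}$ groups of level $h-1$ remain. They contain at most $4^{t-h+1}2^{h-1}=4^t2^{1-h}$ vectors. Summing over $h$, fewer than $2\cdot4^t\le m$ vectors are left behind. Hence there is a group of level $t$, and it is a $t$-block. □

The choice of two rows per level matters. Both the number of remaining variables and the number of vectors left behind are then geometric sums.

### 3.2 Column Symmetries

**Definition 3.4 (Block merging).** Let $n\le2^{k+1}$ and start with $m=n$. While $m\ge1$:

1. Let $t$ be the largest integer with $2\cdot4^t\le m$, or $t=0$ if $m=1$.
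2. Require the next $2^t$ columns to form a $t$-block, and decrease $m$ by $2^t$.

We always have $2^t\le m$, and $2t\le k$ follows from $m\le2^{k+1}$. The pattern depends only on $k$ and $n$ and can be computed in polynomial time.

**Proposition 3.5.** *If $\Gamma$ has a $k\times n$ column symmetry with $n\le2^{k+1}$, then block merging is valid and has gain at least $\log n!-5n$.*

*Proof.* Let $x$ be a binary vector. In each step, Lemma 3.3 finds the required block among the $m$ columns of $x$ that have not been placed yet. For $t=0$, any column will do. This orders all columns, and the order is realized by an element of $\Gamma$. Hence the pattern is valid.

In a step with parameters $m$ and $t$, we have $2\cdot 4^{t+1}>m$, that is, $2t>\log m-3$. By (2), the step eliminates more than

$$2^t(\log m-5)\ \ge \sum_{j=m-2^t+1}^{m}(\log j-5)$$

variables. The ranges of $j$ in the different steps partition $[n]$, and the bound follows. □

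For $k=6$ and $n=128$, the pattern has one 3-block, 23 2-blocks and eleven 1-blocks. It eliminates 286 of the 768 variables, while SST-cuts have gain at most 127.

**Corollary 3.6.** *For a pure $k\times n$ column symmetry with $n\le2^k$, block merging leaves on average at most $32^n$ vectors per orbit. SST-cuts leave on average at least $n!/4^n$, for every choice of leaders.*

*Proof.* Block merging leaves at most $32^n2^{kn}/n!\le32^nN$ vectors by (1). Stabilizing a leader fixes its whole column, so $|L|=n-1$. By Lemma 2.2, SST-cuts leave at least $2^{kn-n+1}$ vectors, while $N\le(2\cdot2^k)^n/n!$. □

When there are many more columns than column vectors, we first merge entire columns.

**Proposition 3.7.** *For every pure $k\times n$ column symmetry, a valid merging pattern with at most $44\log N$ classes can be computed in time polynomial in $k$ and $n$. Every valid pattern has at least $\log N$ classes.*

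*Proof.* The last statement is (1). Let $T=2^k$.

If $n<T$, then $N\ge((T+n-1)/n)^n\ge2^n$. By Proposition 3.5 and (1), block merging leaves at most $\log N+5n\le6\log N$ classes.

Now let $n\ge T$. On $m\le2T$ columns, block merging leaves at most

$$km-\log m!+5m\le m\bigl(\log(T/m)+6.5\bigr)\le11T$$

classes. Here we used $m!\ge(m/e)^m$ and that the middle term increases for $m\le2T$.

If $n\le 2T$, we apply block merging once. Otherwise, let $n'=\lfloor(n-T)/2\rfloor$. A maximal pairing of equal columns leaves at most $T$ columns unpaired, so every matrix contains $n'$ disjoint pairs of equal columns. We may therefore merge columns $2j-1$ and $2j$ entirely for all $j\in[n']$. We apply block merging to the other $n-2n'\le T+1$ columns. The $n'$ merged columns can still be permuted arbitrarily, and we treat them recursively.

Since $n'\le n/2$, block merging is applied at most $1+\log(n/T)\le2\log(1+n/T)$ times. This leaves at most $22T\log(1+n/T)$ classes. On the other hand,

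$$N=\binom{n+T-1}{T-1}\ge\Bigl(1+\frac n{T-1}\Bigr)^{T-1}\ge\Bigl(1+\frac nT\Bigr)^{T/2},$$

which gives the claimed bound. □

## 4 Structure Preservation and Further Groups

### 4.1 Problem Classes

Merging increases neither the number of rows nor the number of nonzeros, and it needs no assumption on the signs of $c$.

- *Packing and covering programs.* Sums of nonnegative entries are nonnegative, and likewise for nonpositive entries.
- *Stable set.* Each class is contracted to one node carrying the total weight. A class that contains an edge is deleted, since its variable must be 0.
- *Set covering.* Each class of sets is replaced by its union with the total weight. A coefficient larger than 1 can be reduced to 1, since the variables are binary.

As with the merge operation of [12], unit weights may become larger weights. SST-presolving can be run afterwards, so its guarantee of a trivial group is retained. We assume that the column symmetry is given; see [2] for detecting such structures.

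### 4.2 Johnson, Row-Column and Affine Symmetries

**Proposition 4.1.** *For $n\to\infty$, the bounds in Table 1 hold. In its last four rows, the variables are indexed by the $r$-subsets, the matrix entries, and the points of $\{0,1\}^n$ and of $\mathbb F_3^n$, respectively.*

*Proof.* The first row was proved in Section 3. Let $k=\lceil\log n\rceil$. For the SST bounds we use Lemma 2.2.

*Subsets.* Choose disjoint sets $K,R\subseteq[n]$ with $|K|=r-2$ and $|R|=k$, and let $C$ be the rest of $[n]$. The variables indexed by $K\cup\{i,j\}$, with $i\in R$ and $j\in C$, have a $k\times|C|$ column symmetry. Proposition 3.5 gives gain at least

$$\log|C|!-5n\ge\log n!-5n-(k+r-2)\log n .$$

The stabilizers along $L$ form a strictly decreasing chain of subgroups of $\mathcal S_n$. Every such chain has length less than $3n/2$ [7].

*Rows and columns.* Apply block merging to the first $k$ rows, using column permutations. Then apply it to the transpose of the submatrix with rows $k+1,\dots,n$ and columns $1,\dots,k$, using permutations of these rows. The second step does not affect the first $k$ rows. The two patterns concern disjoint variables, so the gain is at least $\log n!+\log(n-k)!-10n$. Each leader fixes a new row or a new column, whence $|L|\le2n-2$.

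*Isometries.* Coordinate permutations act on the words of weight two as $\mathcal S_n$ acts on 2-subsets, so the pattern for $r=2$ applies. The stabilizer of the first leader is isomorphic to $\mathcal S_n$, whence $|L|<3n/2+1$.

*Affine group.* Choose $a$ with $n/3<3^a\le n$, and let $m=\lfloor n-a-3^a\log_32\rfloor=\Omega(n)$. Write points as $(y,z)\in\mathbb F_3^a\times\mathbb F_3^{n-a}$. For a binary vector $x$, there are at most $2^{3^a}$ different functions $x(\cdot,z)$. One of them therefore occurs for at least $3^m$ points $z$.

Among these points, $m+1$ are affinely independent. An affine bijection of the second factor maps them to $0,e_1,\dots,e_m$. Hence it is valid to merge $x(y,0),x(y,e_1),\dots,x(y,e_m)$ for every $y$, with gain $m3^a=\Omega(n^2)$. The leaders are affinely independent, whence $|L|\le n+1$. □

The last case applies to the set covering problem whose rows are the lines of $\mathbb F_3^n$, which form a Steiner triple system. The case $r=2$ has a purely combinatorial formulation.

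**Corollary 4.2.** *The edges of $K_n$ can be partitioned into $\binom n2-n\log n+O(n)$ classes such that every graph on $n$ nodes is isomorphic to a spanning subgraph whose edge set is a union of classes. This is optimal up to the $O(n)$ term.*

## 5 Lower Bounds on the Number of Surviving Solutions

### 5.1 Iterated SST-Presolving

Lemma 2.2 concerns a single round, and later rounds might find new symmetries. We show that this need not happen.

For $k\ge1$ and $n\ge2$, let $T_{k,n}$ be the following tree. A root $z$ is adjacent to hubs $h_1,\dots,h_n$. For each $r\in[k]$ and $j\in[n]$, there is a path $h_j-v_{rj}-\bar v_{rj}$. Hubs have weight 1, the nodes $v_{rj}$ and $\bar v_{rj}$ have weight $r+1$, and $z$ has weight $n+k+2$. We call $j$ the *column* of a node, and $z$, $h$, $v_r$, $\bar v_r$ the *types*.

The optimal stable sets consist of $z$ and one node of each pair $\{v_{rj},\bar v_{rj}\}$. They correspond to the binary $k\times n$ matrices. The weight-preserving automorphisms are exactly the column permutations.

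**Proposition 5.1.** *For every choice of leaders, iterated SST-presolving of $T_{k,n}$ removes no node and makes no change after the first round. At least $2^{kn-n+1}$ optimal solutions survive.*

*Proof.* Initially, no two nodes have the same neighborhood. Relabel the columns so that the $t$th leader $\ell_t$ lies in column $t$, for $t\in[n-1]$. Its followers are the nodes of its type in later columns. Nodes of equal type are not adjacent, so nothing is deleted.

The added edges join each neighbor of $\ell_t$ in column $t$ to all followers of $\ell_t$. To see that no further edge is added, consider a new edge. Its endpoint in the earlier column is not a leader. If its other endpoint is a leader, then the followers of that leader are also followers of $\ell_t$. Call the resulting graph $G'$. In $G'$, the neighborhood of each leader is contained in those of its followers.

We claim that between two adjacent types other than $z$, the original edges form the only perfect matching of $G'$. Consider the two nodes of these types in column $t$. One of them has a neighbor of the other type in a later column only if the other one is $\ell_t$. Thus at least one of them has no such neighbor. By induction on $t$, the earlier columns are matched within themselves, so this node must be matched within column $t$. This proves the claim.

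Two nodes of equal type with the same neighborhood would give a second perfect matching. Nodes of different types are adjacent to different sets of types. Hence no merge is possible in $G'$.

Let $\gamma$ be a weight-preserving automorphism of $G'$. It preserves types, because the nodes $v_{rj}$ are adjacent to hubs and the nodes $\bar v_{rj}$ are not. By the claim, it preserves the original edges and so permutes whole columns. Suppose $t$ is the first column that it moves. Then $\gamma(\ell_t)$ is a follower of $\ell_t$, and its neighborhood strictly contains that of $\ell_t$. This is impossible for an automorphism. Hence the group of $G'$ is trivial.

Finally, take an optimal stable set of $T_{k,n}$ that contains all leaders other than hubs. Every added edge contains a hub or an original neighbor of such a leader, so the set is stable in $G'$. At most $n-1$ of its $kn$ binary choices are prescribed. □

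For comparison, apply a pattern $\Pi$ from Section 3 both to the nodes $v_{rj}$ and to the nodes $\bar v_{rj}$. The resulting graph has $2^{|\Pi|}$ optimal solutions, with at least one from every orbit.

- For $k=\lceil\log n\rceil$, merging leaves at most $2^{8n}$ solutions, while SST-presolving leaves at least $2^{n\log n-n}$.
- For $k=2$, merging leaves polynomially many solutions, while SST-presolving leaves more than $2^n$.

### 5.2 Rules of Bounded Width

A set $F\subseteq\{0,1\}^U$ has *width $w$* if it is the solution set of a conjunction of clauses with at most $w$ literals each. SST-cuts and merging patterns have width 2. We use two known results.

- *Sparsification* (Gopalan, Meka and Reingold [10], applied to the complement of $F$). There is a constant $C$ such that for every $F$ of width $w$ and every $0<\varepsilon\le1/4$, there is a set $F'\supseteq F$ with $|F'\setminus F|\le\varepsilon2^{|U|}$ that is described by at most $(w\log(1/\varepsilon))^{Cw}$ clauses with at most $w$ literals.
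- *Local lemma* [9, 1]. Consider finitely many events of probability at most $q$, each determined by a subset of a family of independent random variables. If each subset meets those of at most $D$ events, including its own, and $eqD\le1$, then with positive probability no event occurs.

Using the local lemma to avoid all translates of a configuration goes back to Erdős and Lovász [9].

**Proposition 5.2.** *There is an absolute constant $K$ with the following property. If all point stabilizers of $\Gamma$ have order at most $s$, then every valid set of width $w\ge1$ has gain less than*

$$\lambda:=\log s+Kw\log\bigl(2w\log(2s)\bigr).$$

*Proof.* Choose $K\ge2$ with $K\ge5+6C+2C\log(K+1)$. Let $u=2w\log(2s)\ge2$, $\varepsilon=2^{-\lambda}$ and $M=w(w\lambda)^{Cw}$. Since $w\lambda\le(K+1)u^3$, we have

$$\log(2eM^2)\le3+2\log u+2Cw\bigl(\log(K+1)+3\log u\bigr)\le Kw\log u .$$

Therefore $2eM^2s\le1/\varepsilon$.

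Let $F$ be valid of width $w$, and let $\rho=|F|/2^{|U|}$. By sparsification, $F$ is contained in a set $F'$ of density at most $\rho+\varepsilon$ that depends only on a set $J$ of at most $M$ coordinates.

Choose $x\in\{0,1\}^U$ uniformly at random. For $\gamma\in\Gamma$, let $E_\gamma$ be the event $\gamma(x)\in F'$. It has probability at most $\rho+\varepsilon$ and is determined by the coordinates in $\gamma^{-1}(J)$. For given $i\in J$ and $j\in\gamma^{-1}(J)$, at most $s$ elements $\delta\in\Gamma$ satisfy $\delta^{-1}(i)=j$. Hence $\gamma^{-1}(J)$ meets $\delta^{-1}(J)$ for at most $M^2s$ elements $\delta$.

Because $F$ is valid, some event $E_\gamma$ occurs for every $x$. The local lemma thus implies $e(\rho+\varepsilon)M^2s>1$. It follows that $\rho+\varepsilon>2\varepsilon$, and so $\rho>2^{-\lambda}$. □

The coefficient of $\log s$ is optimal. For $\mathcal S_n$ acting on 2-subsets we have $s=2(n-2)!$, and merging has gain $(1-o(1))\log s$. At the other extreme, if all point stabilizers are trivial, every valid set of fixed width keeps a constant fraction of all vectors, however large $\Gamma$ is.

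**Corollary 5.3.** *Let $p\ge2$, and let $\Gamma=\mathbb Z_p^t$ rotate $t$ disjoint sets of $p$ variables independently. Every valid set of width 2 has gain at most $4Kt$. SST-cuts have gain at least $t\log(4/3)$, and $\log|\Gamma|=t\log p$.*

*Proof.* A valid set contains every vector that is constant on each of the $t$ sets, since such a vector is fixed by $\Gamma$. Hence each of its non-tautological clauses has the form $x_i\ge x_j$ with $i$ and $j$ in the same set. It is therefore a product of $t$ sets of width 2, each valid for $\mathbb Z_p$. Proposition 5.2 with $s=1$ and $w=2$ bounds the gain of each factor by $4K$. The SST-cuts include $t$ inequalities on disjoint pairs of variables, which gives the lower bound. □

This limit also holds for methods that may inspect the whole instance, as long as they keep a solution from every orbit.

**Corollary 5.4.** *For all $p\ge2$ and $t\ge1$, there is a weighted graph on $5pt+1$ nodes with automorphism group $\mathbb Z_p^t$ and $2^{pt}$ optimal stable sets that has the following property. Any sequence of node deletions, edge additions and merges that keeps an optimal solution from every orbit keeps at least a $2^{-4Kt}$ fraction of all optimal solutions.*

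*Proof.* Take $t$ copies of the following graph. For $i\in\mathbb Z_p$, it has paths $a_i-b_i-c_i-a_{i+1}$ and $a_i-v_i-\bar v_i$. Add one node $z$ adjacent to all nodes $a_i,b_i,c_i$ of all copies. Choose positive weights that depend only on the letter and the copy. They agree for $v$ and $\bar v$ within a copy and are otherwise distinct, and the weight of $z$ exceeds the sum of all others.

The weight-preserving automorphisms rotate the copies independently. The optimal stable sets consist of $z$ and one node of each pair $\{v_i,\bar v_i\}$, so they correspond to $\{0,1\}^{pt}$. On these solutions, every node variable is a constant or a literal. Each of the three operations thus imposes clauses with at most two literals. The survivors form a valid set of width 2, and Corollary 5.3 applies. □

## 6 Conclusions

How far SST-presolving can be improved depends on the group. For column symmetries with $n\le2^{k+1}$ and for Johnson symmetries, merging raises the gain from $O(n)$ to $\log n!-O(n)$, and no valid rule can exceed $\log n!$. For products of regular cyclic groups, the gain of SST-cuts is already optimal up to a constant factor among rules of width 2.

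We do not know whether rules of width 2 must leave $2^{\Omega(n)}$ vectors per orbit on average for column symmetries with many rows, or for graphs. Moreover, our bounds count surviving solutions and do not predict the running time of a particular solver. Whether block merging speeds up black-box solvers in practice remains to be tested.
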